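\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Vehicle Allocations That Guarantee a Pure Nash Equilibrium in Ride Sharing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a ride sharing game, vehicles move only with players, so one player's route changes the supply for players she never meets. We determine which allocations of vehicles guarantee a pure Nash equilibrium (pNE) in spite of this. Let $N$ players and $M\le N$ vehicles start from a common hub, and let no vehicle be left unattended. On a sufficiently large complete layered network with unlimited seats, an allocation map guarantees a pNE for all strategy sets and all nonincreasing costs if and only if the probability that a group has a vehicle depends only on the size of the group. The map may be random, treat players unequally and see all routes in advance. If $M<N$, no deterministic map qualifies. Among the maps that do, one is best for every player at every profile: it rounds the proportional flow of vehicles at random and serves a group of $n$ with probability $\min\{1,nM/N\}$. This map yields a potential game on every network and for every seating capacity. With unlimited seats and costs $b+d/(s+1)$ for $s$ riders, its worst-case price of anarchy is $(N+1)(1-\frac{M}{2N})$. Coordination lowers the ratio to $\frac{N}{2M}+\ln M+O(1)$, and no allocation map and mediator can improve this worst case by more than a factor of $3$.
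\end{abstract}

\section{Introduction}

A shared fleet can serve many more people than it has vehicles, because travelers ride together and pass vehicles on to one another. Whether this works depends on routes that the travelers choose for themselves.

These choices interact at a distance. A traveler who takes a car north in the morning may decide whether a stranger finds one in the south that afternoon. Nothing that the stranger does in the afternoon affects the morning. Congestion games have pure equilibria because their externalities are local and symmetric, and the externalities of vehicle supply are neither.

Iwase and Shiga \cite{IS} introduced ride sharing games to model this effect. They asked when such games have a pure Nash equilibrium (pNE), with the aim of bounding the price of anarchy (PoA) and its improvement by a mediator. The answer depends on the \emph{allocation map}, which decides where the vehicles go once the routes are chosen. This is also the part of the game that an operator controls.

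This paper characterizes the allocation maps that guarantee a pNE when the fleet and the players start together, finds the best of them, and computes its efficiency with and without coordination.

\subsection{Related work}

Rosenthal \cite{Ros} showed that congestion games have a pNE, and Monderer and Shapley \cite{MS} developed the theory of potential games. For ride sharing games, \cite{IS} gives an example with an improvement cycle and a sufficient condition for convergence. The condition requires a single vehicle that seats everyone, a common strategy set, a particular allocation map and a further assumption on paths. The companion paper \cite{IS2} evaluates signaling on an example and leaves PoA bounds open.

Later work on strategic ride sharing studies how to divide fares within groups \cite{CSZ,FKCA} and how nonatomic drivers circulate \cite{CD}. Vehicle supply is central to queueing models of pricing \cite{BFL}. These papers do not ask which allocations give a pNE to finitely many players who choose routes.

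The closest results in spirit concern cost sharing. Chen, Roughgarden and Valiant \cite{CRV} and Gopalakrishnan, Marden and Wierman \cite{GMW} characterize sharing rules that guarantee a pNE. Harks and Klimm \cite{HK} do the same for cost functions in weighted congestion games. All three assume that the cost of a resource is determined by its own users. Here that locality is the conclusion: we start from arbitrary functions of the entire profile.

We borrow several tools. The test on four profiles in Lemma~\ref{lem:square} goes back to \cite{MS}, and turning its failure into a game without a pNE is a method of \cite{CRV,GMW,HK}. Unbiased rounding is standard in apportionment and assignment \cite{Gri,GKPS,BCKM}. The potential argument and the main lower-bound instances in Theorem~\ref{thm:poa} follow Anshelevich et al.\ \cite{ADK}.

\subsection{Our contributions and paper structure}

Call an allocation map \emph{stable} if, with unlimited seats, it yields a pNE for all strategy sets and all nonincreasing costs. Our main result, Theorem~\ref{thm:main}, concerns the complete layered network with at least $15$ periods and $\max\{N,3\}$ nodes per layer. There a map is stable exactly when a group's chance of having a vehicle depends on its size alone. Thus a pNE can be guaranteed only by cancelling every remote supply externality in expectation.

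Such cancellation is possible. Theorem~\ref{thm:round} gives a polynomial-time map that produces a potential game on any network with a hub, for any number of vehicles, capacity and strategy sets. On the layered network it is at least as good as every stable map, for every player at every profile. It uses advance knowledge of the routes. Stable maps without such knowledge are equivalent to lotteries for private ownership (Theorem~\ref{thm:online}). Theorem~\ref{thm:poa} gives the tight efficiency bounds stated in the abstract.

Three further results examine the assumptions. If the fleet must first be fetched, no map is stable on the layered network. If round trips are repeated daily and meetings connect the players, no hub is needed in the long run. If roads also have ordinary congestion, the characterization has a version for every capacity. Maps that are tailored to the costs or to the strategy sets are outside our scope.

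Section~\ref{sec:model} defines the games, Section~\ref{sec:result} proves the results, and Section~\ref{sec:ex} gives examples.

\section{The Models}\label{sec:model}

\subsection{Ride sharing games}

We use the model of \cite{IS} and allow the allocation to be random.
\begin{itemize}
\item There are $N\ge2$ players and $M$ vehicles, with $1\le M\le N$.
\item They move on a directed graph during $T$ periods. A \emph{route} is a walk with $T$ edges, where a loop represents waiting. Unless stated otherwise, all routes start and end at a node $h$, the \emph{hub}, and the fleet starts there.
\item Player $i$ chooses a route $a_i$ from a nonempty set $A_i$. The \emph{load} $N_{et}(a)$ is the number of players on edge $e$ in period $t$ under the profile $a$. These players form a \emph{group}.
\item A \emph{fleet flow} for $a$ puts an integer number $M_{et}\ge0$ of vehicles on edge $e$ in period $t$, with $M_{et}=0$ whenever $N_{et}(a)=0$. All $M$ vehicles are on edges leaving the hub in period $1$. Between consecutive periods, as many vehicles leave each node as entered it.
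\item An \emph{allocation map} $\mu$ assigns to every profile of routes a probability distribution on its fleet flows. It may depend on the network, the names of the players and the whole profile. It is fixed before the strategy sets and the costs.
\item Each member of a group of $n$ with $m$ vehicles on edge $e$ pays $c_e(n,m)\ge0$. The cost $c_i(a)$ of player $i$ is the expected sum of these payments along her route.
\end{itemize}
This form of cost covers any seating capacity $w$, provided that seats within a group are offered in uniformly random order.

The map studied in \cite{IS} is the \emph{linear path allocation}. It divides the vehicles at each node among the departing groups in proportion to their sizes, and rounds by largest remainders. In particular, a single vehicle follows the largest group.

\subsection{Potential games and efficiency}

A pNE is a profile at which no player can lower her cost by changing her route. A game has the \emph{finite improvement property} (FIP) if every sequence of strict unilateral improvements is finite. An \emph{exact potential} is a function of the profile whose change under any unilateral move equals the change in the mover's cost. In a finite game, an exact potential implies the FIP, and its minimizers are pNE.

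Rosenthal's theorem \cite{Ros} states the following. If the expected payment on edge $e$ in period $t$ is a function $\bar c_{et}$ of its load, then
\begin{equation}\label{eq:ros}
\Phi(a)=\sum_{e,t}\ \sum_{n=1}^{N_{et}(a)}\bar c_{et}(n)
\end{equation}
is an exact potential.

Let $C(a)=\sum_ic_i(a)$. Let $\OPT$ be the least total cost over all profiles \emph{and all fleet flows}, so that different maps face the same benchmark. The PoA is the largest value of $C(a)/\OPT$ at a pNE. A mediator who privately sends incentive compatible recommendations can induce any correlated equilibrium, including the best pNE.

\subsection{Stable allocation maps}

Suppose that $w\ge N$ and that seats are filled first-fit, as in the positive result of \cite{IS}. Then a group with at least one vehicle rides together, and its cost is
\[
c_e(n,m)=\gamma_e(n)\ \text{ if } m\ge1,\qquad c_e(n,0)=\gamma_e(0),
\]
where $\gamma_e\ge0$ is nonincreasing. We call these \emph{sharing costs}. They depend on the map only through the \emph{availability} $p_{et}(a)=\Pr[M_{et}\ge1]$.

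\begin{definition}[Stable map]
An allocation map is stable if the game has a pNE for all strategy sets and all sharing costs.
\end{definition}

Requiring strictly decreasing costs would give the same notion, since the absence of a pNE survives small perturbations.

\begin{definition}[Layered network]
The network $L(V,T)$ has layers $0,\dots,T$. Layers $0$ and $T$ consist of the hub, and each other layer has $V$ nodes of its own. There is an edge from every node of a layer to every node of the next.
\end{definition}

When $V\ge N$, this network contains every pattern of meetings and separations of $N$ round trips from a hub: simply number the occupied nodes at each time. Each of its edges belongs to one period, so we omit the index $t$ there. Two periods are \emph{apart} if they differ by at least $2$. Any edges chosen in periods that are pairwise apart lie on a common route.

\section{Result}\label{sec:result}

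We begin with the map of \cite{IS}.

\begin{theorem}\label{thm:neg}
The linear path allocation is not stable, even with one vehicle.
\end{theorem}
\begin{proof}
Section~\ref{sec:cycle} gives a game without a pNE.
\end{proof}

To see what is possible, we consider all allocation maps at once, under the following hypotheses.
\begin{itemize}
\item[H1:] the network is $L(V,T)$ with $V\ge\max\{N,3\}$ and $T\ge15$;
\item[H2:] the fleet starts at the hub.
\end{itemize}

\subsection{Characterization of stable maps}

\begin{definition}[Square and meeting]
A square consists of two routes $r_0,r_1$ for a player $i$, two routes $q_0,q_1$ for another player $j$, and one route for everyone else. Its corner $a^{xy}$ is the profile in which $i$ takes $r_x$ and $j$ takes $q_y$. Two corners are adjacent if they differ in one index. An edge $e$ is a meeting at $a^{xy}$ if it lies on $r_x$ and $q_y$, lies on neither $r_{1-x}$ nor $q_{1-y}$, and satisfies $p_e(a^{xy})>0$.
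\end{definition}

\begin{lemma}\label{lem:square}
Assume H1. Let $\mu$ yield a pNE in every square for all sharing costs. Suppose that a square has meetings at two adjacent corners, and that an edge $\ell$ lies on exactly one of $r_0,r_1$ or on exactly one of $q_0,q_1$. Then there are two corners at which exactly one of $i,j$ uses $\ell$, and $p_\ell$ has the same value at both.
\end{lemma}

\begin{proof}
For a function $u$ of the corners, put
\[
\Delta u=u(a^{00})-u(a^{10})-u(a^{01})+u(a^{11}).
\]
Give $\ell$ the cost $\gamma_\ell(s)=\one\{s=0\}$ and make all other edges free. Each user of $\ell$ pays $\varphi=1-p_\ell$, so player $k$ pays $u_k=\varphi\,\one\{\ell\in a_k\}$. We claim that $\Delta u_i=\Delta u_j$.

Suppose not. For each of the two meetings $e$, at $a^{xy}$ say, add to $\gamma_e$ the function
\begin{equation}\label{eq:test}
\kappa_e-\lambda_e\one\{s\ge N_e(a^{xy})\},\qquad \kappa_e\in\mathbb R,\quad\lambda_e\ge0 .
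\end{equation}
This function is nonincreasing. Negative values are harmless, because adding one constant to all edges changes no preference between routes.

The threshold in \eqref{eq:test} is reached only at $a^{xy}$, where both players use $e$. Hence \eqref{eq:test} adds the same amount $-(-1)^{x+y}\lambda_ep_e(a^{xy})$ to $\Delta c_i$ and to $\Delta c_j$. The two meetings give opposite signs, so we can choose the $\lambda_e$ to add $-(\Delta u_i+\Delta u_j)/2$. Then $\Delta c_i=\delta$ and $\Delta c_j=-\delta$ with $\delta\ne0$.

Let $D_i(y)=c_i(a^{1y})-c_i(a^{0y})$ and $D_j(x)=c_j(a^{x1})-c_j(a^{x0})$. Thus $D_i(1)-D_i(0)=\delta$ and $D_j(1)-D_j(0)=-\delta$. The constant of a meeting at $a^{xy}$ shifts the pair $(D_i,D_j)$ by $-\kappa_e\,((-1)^x,(-1)^y)$. For adjacent corners these two directions are linearly independent. We can therefore arrange that
\[
D_i(0)=-\delta/2,\quad D_i(1)=\delta/2,\qquad D_j(0)=\delta/2,\quad D_j(1)=-\delta/2 .
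\]
One player now strictly prefers $x=y$ and the other strictly prefers $x\ne y$. There is no pNE, which proves the claim.

By symmetry, let $\ell$ lie on $r_0$ but not on $r_1$. After relabeling $q_0,q_1$ if necessary,
\[
0=\Delta(u_i-u_j)=
\begin{cases}
\varphi(a^{00})-\varphi(a^{01})&\text{if $\ell$ lies on neither $q_0$ nor $q_1$},\\
\varphi(a^{10})-\varphi(a^{11})&\text{if $\ell$ lies on both},\\
\varphi(a^{00})-\varphi(a^{11})&\text{if $\ell$ lies on $q_1$ only}.
\end{cases}
\]
In each case the corners shown are those at which exactly one of $i,j$ uses $\ell$.
\end{proof}

The next lemma passes from two players to all players.

\begin{lemma}\label{lem:exchange}
Fix an edge $\ell$. For each player $k$, let $R_k$ be a set of routes, some of which use $\ell$ and some of which do not. Let $\varphi$ be a function on $\prod_kR_k$. Suppose that $\varphi$ is unchanged whenever the routes of player $N$ and one other player are replaced, with exactly one of the two using $\ell$ both before and after. Then $\varphi(a)$ depends only on $N_\ell(a)$ when $0<N_\ell(a)<N$.
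\end{lemma}

\begin{proof}
Call the users and the nonusers of $\ell$ the two sides. Both are nonempty. A transposition $(i\ N)$ either preserves the sides or is realized by a permitted replacement. These transpositions generate all permutations, so we can reach any set of users of the given size.

It remains to change one route at a time while keeping the sides. For player $N$, or a player opposite to her, this is a permitted replacement. For another player $k$ on her side, exchange the sides of $N$ and some opposite player, change the route of $k$, and undo the exchange.
\end{proof}

Conservation of vehicles restricts any availability that depends only on the load.

\begin{lemma}\label{lem:flow}
Assume H1 and H2. Let $v$ be a node of layer $\tau$, with $0<\tau<T$. Consider a set of profiles in which the positions of the players in layers $\tau-1,\tau,\tau+1$ can be chosen freely. Suppose that $p_e=\pi_e(N_e)$ on this set for each edge $e$ incident to $v$. Then all these $\pi_e$ equal one nondecreasing function $\pi$, and
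\begin{equation}\label{eq:bounds}
1/N\le\pi(n)\le\min\{1,nM/N\}\qquad(1\le n\le N).
\end{equation}
\end{lemma}

\begin{proof}
Let $n$ players enter $v$ by $e$ and leave by $e'$, while the others avoid $v$. The two edges carry the same vehicles, so $\pi_e(n)=\pi_{e'}(n)$. Hence all the functions agree.

Either the incoming or the outgoing side of $v$ has $V\ge N$ edges. Put all players on distinct edges of that side. Between $1$ and $M$ of these edges carry a vehicle, so $1\le N\pi(1)\le M$.

Finally, let exactly $n+n'$ players pass through $v$, in groups of $n$ and $n'$ on that side and united on the other. The united group has a vehicle exactly when one of its parts does. Thus $\pi(n)\le\pi(n+n')\le\pi(n)+\pi(n')$, and the lemma follows.
\end{proof}

Lemma~\ref{lem:square} needs meetings with positive availability, and a general map might withhold vehicles from exactly the edges we wish to use. It cannot do so when all players are on one edge. The proof below starts from such edges and extends the conclusion one player at a time.

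\begin{theorem}\label{thm:main}
Under H1 and H2, the following are equivalent for an allocation map $\mu$.
\begin{itemize}
\item[(a)] The map $\mu$ is stable.
\item[(b)] Every square has a pNE for all sharing costs.
\item[(c)] There is a function $\pi$ such that $p_e(a)=\pi(N_e(a))$ for all edges $e$ and all profiles $a$.
\item[(d)] Every game with sharing costs has an exact potential, and hence the FIP.
\end{itemize}
The function $\pi$ is nondecreasing and satisfies \eqref{eq:bounds}. In particular, no deterministic map is stable when $M<N$.
\end{theorem}

\begin{proof}
Rosenthal's theorem gives (c)$\Rightarrow$(d), and (d)$\Rightarrow$(a)$\Rightarrow$(b) is immediate. Assume (b). Note that $p_e=0$ at load $0$ and $p_e=1$ at load $N$.

Let $W$ be any two consecutive periods. Removing $W$ and its neighbors leaves at least $11$ periods in at most two intervals, so six consecutive periods remain. Let $W'$ be the first two of these, and fix edges $f$ and $g$ in the fourth and the sixth. Call a route of a player $k<N$ \emph{anchored} if it uses both $f$ and $g$. Call a route of player $N$ anchored if it uses $f$ but not $g$. A player is anchored if her route is.

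\medskip\noindent\emph{Step 1: all players are anchored.}
Fix an edge $\ell$ in a period of $W\cup W'$, a player $i<N$, and anchored routes for everyone except $i$ and $N$. Consider two kinds of routes $r$ for $i$: those using both $f$ and $g$, and those using neither. Consider two kinds of routes $q$ for $N$: those using $f$ but not $g$, and those using $g$ but not $f$.

Take a square with one route of each kind for each of the two players. At one corner all players use $f$, and at an adjacent corner all use $g$. These edges are meetings, so Lemma~\ref{lem:square} applies.

Call a pair $(r,q)$ of such routes \emph{split} if exactly one of them uses $\ell$. Two operations on split pairs preserve $p_\ell$.
\begin{itemize}
\item Replace one of the routes by any route of the other kind, without changing whether it uses $\ell$. To apply Lemma~\ref{lem:square}, complete the square with a second route for the other player that differs from her first both in kind and in the use of $\ell$.
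\item Replace both routes by routes of the other kinds, and change which of them uses $\ell$. The old and the new pair are opposite corners of a square.
\end{itemize}
Using the first operation once or twice, we can change either route to any other of these routes with the same use of $\ell$. Together with the second operation, this shows that $p_\ell$ is constant on split pairs.

By Lemma~\ref{lem:exchange}, $p_\ell=\pi_\ell(N_\ell)$ on the profiles in which all players are anchored. Anchoring does not restrict the three layers touched by $W$, or those touched by $W'$. Lemma~\ref{lem:flow} therefore gives $\pi_\ell(n)>0$ for $n\ge1$.

\medskip\noindent\emph{Step 2: arbitrary profiles.}
We prove that $p_\ell(a)=\pi_\ell(N_\ell(a))$ for all edges $\ell$ in $W\cup W'$, by induction on the number of unanchored players in $a$. Step~1 is the base case.

Suppose that $a$ has an unanchored player and that $0<N_\ell(a)<N$. Say $\ell$ is in $W$; the case of $W'$ is symmetric. Choose a user $i$ of $\ell$ and a nonuser $j$, at least one of whom is unanchored. Let $\ell'$ be the edge that $j$ uses in the period of $\ell$. Since $V\ge3$, there is an edge $e$ in $W'$ used by neither of them. Form a square with $a^{00}=a$, in which
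\begin{itemize}
\item $r_1$ is an anchored route for $i$ through $\ell'$ and $e$, and
\item $q_1$ is an anchored route for $j$ through $\ell$ and $e$.
\end{itemize}
The corner $a^{11}$ has fewer unanchored players than $a$. By induction $p_e(a^{11})>0$, so $e$ is a meeting there. If $j$ is unanchored in $a$, the same reasoning makes $\ell$ a meeting at $a^{01}$. Otherwise $i$ is unanchored, and $\ell'$ is a meeting at $a^{10}$. In either case there are meetings at adjacent corners. Lemma~\ref{lem:square} and the induction hypothesis give
\[
p_\ell(a)=p_\ell(a^{11})=\pi_\ell(N_\ell(a^{11}))=\pi_\ell(N_\ell(a)).
\]

\noindent\emph{Step 3: one function for all edges.}
As $W$ was arbitrary, the availability of every edge depends only on its load. By Lemma~\ref{lem:flow}, edges incident to a common node other than the hub have the same function. The network remains connected without the hub, so (c) holds. The same lemma gives monotonicity and \eqref{eq:bounds}. If $M<N$, then $0<\pi(1)<1$, so $\mu$ is not deterministic.
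\end{proof}

\subsection{The best stable map}

We now show that one map attains the upper bound in \eqref{eq:bounds} for all group sizes at once. We use the following standard fact; see \cite{GKPS,BCKM}.

\begin{lemma}\label{lem:round}
Let $x$ be a nonnegative rational flow on a finite acyclic graph, with an integer net supply at every node. One can sample in polynomial time an integer flow $y$ with the same supplies, such that $y_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ and $\E y_e=x_e$ on every arc.
\end{lemma}

\begin{proof}
No node meets exactly one fractional arc. So if there are fractional arcs, they contain an undirected cycle. Let $\alpha$ and $\beta$ be the amounts that can be pushed around it in the two directions until some arc first becomes integral. Push $\alpha$ with probability $\beta/(\alpha+\beta)$, and otherwise push $\beta$ the other way. This preserves supplies and expectations and reduces the number of fractional arcs. Repeat until none is left.
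\end{proof}

\begin{definition}[Rounded linear allocation]
Given $a$, let every player carry $M/N$ vehicles. This defines a flow $x_{et}=N_{et}(a)M/N$ of value $M$ on the time-expanded network. The rounded linear allocation $\mu^*$ draws a fleet flow from $x$ by Lemma~\ref{lem:round}.
\end{definition}

Like the linear path allocation, $\mu^*$ gives each group a proportional share, rounded up or down. It differs in making all rounding decisions of the day jointly and without bias.

\begin{theorem}\label{thm:round}
\leavevmode
\begin{itemize}
\item[(a)] Under H2, every game played with $\mu^*$ has an exact potential, the FIP and a pNE. This holds for all networks, strategy sets and costs $c_e(n,m)$.
\item[(b)] Under H1 and H2, with sharing costs, no stable map gives any player a lower cost than $\mu^*$ does at any profile.
\end{itemize}
\end{theorem}

\begin{proof}
A random variable supported on two consecutive integers has a law determined by its mean. Hence, under $\mu^*$, each member of a group of $n$ on $e$ pays in expectation
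\begin{equation}\label{eq:cbar}
\bar c_e(n)=c_e(n,nM/N),
\end{equation}
where $c_e$ is extended by linear interpolation in its second argument. Rosenthal's theorem gives (a).

The availability under $\mu^*$ is $\pi^*(n)=\min\{1,nM/N\}$. By Theorem~\ref{thm:main}, no stable map exceeds it. The expected payment $\gamma_e(0)-p_e(\gamma_e(0)-\gamma_e(n))$ is nonincreasing in $p_e$, which gives (b).
\end{proof}

The map $\mu^*$ requires routes to be booked in advance. Call a map \emph{online} if, for each $t$, the law of its flow in the first $t$ periods depends only on the first $t$ edges of the routes. An \emph{ownership lottery} draws a random number $J\in\{1,\dots,M\}$ and then $J$ players uniformly. It divides the fleet among them, at least one vehicle each, and they keep these vehicles all day.

\begin{theorem}\label{thm:online}
Under H1 and H2, an online map is stable if and only if it has the same availabilities as some ownership lottery. The largest availability of a stable online map is therefore
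\[
1-\binom{N-M}{n}\Big/\binom Nn\ \ge\ (1-\mathrm e^{-1})\,\pi^*(n),
\]
and the constant $1-\mathrm e^{-1}$ cannot be improved.
\end{theorem}

\begin{proof}
An ownership lottery is online and has availability
\begin{equation}\label{eq:lottery}
\pi(n)=1-\E\binom{N-J}{n}\Big/\binom Nn .
\end{equation}
Any map with this availability is stable by Theorem~\ref{thm:main}.

Conversely, let $\mu$ be stable and online. Send the players to $N$ fixed distinct nodes in period $1$, and let $O$ be the set of those who receive a vehicle. Its law does not depend on later moves. Let a set $S$ of players gather at a node of their own in period $2$ and travel together in period $3$. They have a vehicle exactly when $O$ meets $S$, so $1-\pi(|S|)=\Pr[O\cap S=\emptyset]$. Averaging over sets of size $n$ gives \eqref{eq:lottery} with $J=|O|$.

The best choice is $J=M$. It gives
\[
\pi(n)\ge1-(1-M/N)^n\ge1-\mathrm e^{-nM/N}\ge(1-\mathrm e^{-1})\pi^*(n).
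\]
For $n=M$ and $N=M^2$ we have $\pi^*(n)=1$, while $\pi(n)\to1-\mathrm e^{-1}$ as $M\to\infty$.
\end{proof}

\subsection{Price of anarchy and coordination}

We now take
\begin{equation}\label{eq:cost}
\gamma_e(s)=b_e+\frac{d_e}{s+1},\qquad b_e,d_e\ge0 .
\end{equation}
This is the cost function of the examples in \cite[Sections 4.1--4.3]{IS} for $w\ge N$, plus a fixed term. Put
\[
\psi(n)=1-\pi^*(n)\frac{n}{n+1},\qquad \Psi(n)=\sum_{k=1}^n\psi(k),\qquad \Lambda=\frac{N+1}{N}\,\Psi(N).
\]
Under $\mu^*$, each member of a group of $n$ pays $b_e+d_e\psi(n)$. Writing $z_+=\max\{z,0\}$, we have
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{N+1}{N}\sum_{k=1}^N\left[\frac1{k+1}+\Big(1-\frac{kM}{N}\Big)_+\frac{k}{k+1}\right]
=\frac{N}{2M}+\ln M+O(1).
\end{equation}
Indeed, the first terms sum to $\ln N+O(1)$ and the second terms to $\frac N{2M}-\ln\frac NM+O(1)$.

\begin{theorem}\label{thm:poa}
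Assume H2 and sharing costs of the form \eqref{eq:cost}.
\begin{itemize}
\item[(a)] Under $\mu^*$, on any network, every pNE costs at most $(N+1)(1-\frac M{2N})\,\OPT$, and some pNE costs at most $\Lambda\,\OPT$.
\item[(b)] Under H1, neither factor can be lowered for any stable map. The second cannot be lowered even by using correlated equilibria.
\item[(c)] Under H1, for every allocation map and every $\rho<\Lambda/3$, there is a game in which every correlated equilibrium costs more than $\rho\,\OPT$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The function $\psi$ is nonincreasing, and $1/(n+1)\le\psi(n)\le1$. Let $a^o$ be a profile that attains $\OPT$, with loads $n_{et}$. Then
\[
\OPT\ge\sum_{e,t}n_{et}\Big(b_e+\frac{d_e}{n_{et}+1}\Big).
\]
At a pNE, player $i$ could move to $a^o_i$ and pay at most $b_e+d_e\psi(1)$ on each of its edges. Summing over players gives the factor $(N+1)\psi(1)=(N+1)(1-\frac M{2N})$.

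The sequence $\Psi(n)(n+1)/n$ starts at $2\psi(1)\ge1$. It is nondecreasing, because its increment is
\[
\frac{(n+2)\psi(n+1)-\Psi(n)/n}{n+1}\ge0 .
\]
So $\Lambda\ge1$ and $\Psi(n)\le\Lambda n/(n+1)$ for $n\le N$. A minimizer $a$ of the potential \eqref{eq:ros} is a pNE, and
\[
C(a)\le\Phi(a)\le\Phi(a^o)=\sum_{e,t}\big(b_en_{et}+d_e\Psi(n_{et})\big)\le\Lambda\,\OPT .
\]

(b) Let a stable map have availability $\pi$, and put $\psi_\pi(n)=1-\pi(n)n/(n+1)$. By Theorem~\ref{thm:main}, $\psi_\pi$ is nonincreasing and $\psi_\pi\ge\psi$. In the following two games only edges of period $2$ have a cost, and each player has two routes. One of them uses a common edge with $b=0$ and $d=1$, so $\OPT\le N/(N+1)$.

In the first game, every player's other route uses a second common edge, with $b=0$ and $d=(N+1)\psi_\pi(1)$. If all take this edge, each pays $\psi_\pi(1)$ and would pay the same after deviating. This pNE has ratio at least $(N+1)\psi(1)$.

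In the second game, the other route of player $k$ uses a private edge with $d=0$ and $b=(1-\varepsilon)\psi_\pi(k)$. It is strictly dominant for player $N$. Once players $k+1,\dots,N$ use their private edges, the common edge costs at least $\psi_\pi(k)$, so player $k$ also leaves it. Iterated strict dominance thus leaves one profile, which is the only correlated equilibrium. Its ratio is at least $(1-\varepsilon)\Lambda$.

(c) Under any map, the common edge costs at least $1/(k+1)$ when at most $k$ players use it. Repeating the second game with $b=(1-\varepsilon)/(k+1)$ gives a ratio of at least $(1-\varepsilon)\Lambda_1$, where
\[
\Lambda_1=\frac{N+1}N\sum_{k=1}^N\frac1{k+1}\ge1 .
\]

If $N\ge2M$, fix also a profile with $2M$ groups in period $1$, each of size at least $\lfloor N/(2M)\rfloor$. Some group, of size $n$ say, has availability at most $1/2$. Give its edge $b=0$ and $d=1$, make all other edges free, and allow no other routes. The cost is at least $\frac n2(1+\frac1{n+1})$ and $\OPT=\frac n{n+1}$. The ratio is therefore at least $(n+2)/2\ge N/(4M)$. If $N<2M$, then $N/(4M)<\Lambda_1$ already.

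Finally, \eqref{eq:Lambda} gives $\Lambda\le\Lambda_1+\frac N{2M}\le3\max\{\Lambda_1,\frac N{4M}\}$.
\end{proof}

These results carry over to the signaling problem of \cite{IS}. Let a state with finitely many values and a common prior determine the fleet size and the costs, and use $\mu^*$ in every state. For any finite scheme of private signals, a profile of pure strategies that minimizes the expected potential is a pure Bayesian Nash equilibrium. Recommending a potential minimizer in each state is incentive compatible, and for costs \eqref{eq:cost} it achieves the factor $\Lambda$ of that state.

\subsection{The role of the assumptions}

In \cite[Sections 4.1--4.3]{IS} the vehicles start away from the players. We show first that no general guarantee is then possible.

\begin{theorem}\label{thm:fetch}
Assume H1. Instead of H2, let the fleet wait at a node $v$ of layer $1$. If any player visits $v$, the fleet flow starts there; otherwise no vehicle moves. Then no allocation map is stable.
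\end{theorem}

\begin{proof}
Choose edges $f$ and $g$ in periods $3$ and $5$, and edges $\ell\ne\ell'$ in period $7$. Form the following square, in which only $r_0$ visits $v$.
\begin{itemize}
\item All players other than $i$ and $j$ use $f$, $g$ and $\ell'$.
\item The route $r_0$ uses $f$, $g$ and $\ell$. The route $r_1$ uses $\ell$ but neither $f$ nor $g$.
\item The route $q_0$ uses $f$ and $\ell'$ but not $g$. The route $q_1$ uses $g$ and $\ell$ but not $f$.
\end{itemize}
Then $f$ is a meeting at $a^{00}$ and $g$ is a meeting at $a^{01}$. For a stable map, Lemma~\ref{lem:square} shows that each of $p_\ell$ and $p_{\ell'}$ has the same value at $a^{00}$ and $a^{10}$. Both vanish at $a^{10}$, where the fleet is not fetched. At $a^{00}$, however, every vehicle is on $\ell$ or $\ell'$, a contradiction.
\end{proof}

When the day is repeated and the fleet is already with the players, its initial position ceases to matter. Suppose that each player makes round trips from her own home and that each vehicle starts at some player's home. Each player chooses one route and repeats it for $D$ days. Vehicles stay overnight where the day ends. The \emph{encounter graph} of a profile joins two players if they are ever at the same node at the same time.

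\begin{theorem}\label{thm:days}
Suppose that the encounter graph is connected at every profile. On any network there is an allocation map for the $D$ days under which each player's average daily cost is within $O(1/D)$ of her cost in the congestion game \eqref{eq:cbar}. Hence there is a pure profile at which no player can gain more than $O(1/D)$ per day. The implied constants depend on the game.
\end{theorem}

\begin{proof}
Starting from the actual positions of the vehicles, divide them at each node in exact proportion to group sizes. Join the final nodes to one sink, and round this flow by Lemma~\ref{lem:round}.

In the fractional flow, player $i$ carries a share $z_i$, and the shares sum to $M$. At each time the shares are averaged among the players at each node. This is an orthogonal projection of $\mathbb R^N$ that fixes the constant vectors. A product of orthogonal projections preserves the norm of a vector only if every factor fixes it. By connectivity, only constant vectors are fixed throughout a day. So the daily update has norm less than $1$ on the vectors with sum zero, and every $z_i$ tends to $M/N$ geometrically.

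The expected payment on an edge is the linear interpolation of $c_e(n,\cdot)$ at the fractional flow, which is a Lipschitz function of that flow. Its deviations from \eqref{eq:cbar} therefore have a bounded sum over all days. There are finitely many profiles, so the bound is uniform. Any pNE of the congestion game has the last property.
\end{proof}

Finally, unlimited seats are not needed for a characterization if roads may also suffer from ordinary congestion.

\begin{theorem}\label{thm:cap}
Assume H1 and H2, and fix any cost function $c(n,m)\ge0$. Consider the games in which each edge costs either $b_e(n)$ or $b_e(n)+c(n,m)$, with $b_e\ge0$ nondecreasing. An allocation map yields a pNE in all these games if and only if, for each edge $\ell$, the expected payment $\varphi_\ell(a)=\E\,c(N_\ell,M_\ell)$ depends only on the load of $\ell$.
\end{theorem}

\begin{proof}
Sufficiency is Rosenthal's theorem. For necessity, repeat the proof of Lemma~\ref{lem:square} with the cost $c$ on $\ell$ and with $\kappa_e+\lambda_e\one\{n\ge N_e(a^{xy})\}$ in place of \eqref{eq:test}. This term is paid whether or not a vehicle is present. The lemma then holds for $\varphi_\ell$, and meetings no longer need positive availability.

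Fix the routes of all players except $i$ and $j$. Take any two pairs $(r_0,q_0)$ of routes in which $i$ uses $\ell$ and $j$ does not. Choose a period other than $1$ and $T$ that is apart from the period of $\ell$. It has $V^2\ge9$ edges, so one of them, $e$, lies on none of the four routes. Let $r_1$ use $e$ but not $\ell$, and let $q_1$ use both. For either pair, $\ell$ is a meeting at $a^{01}$ and $e$ is a meeting at $a^{11}$. So $\varphi_\ell$ has the same value at both pairs and at $(r_1,q_1)$.

The same holds with $i$ and $j$ interchanged. Thus $\varphi_\ell$ is constant on all pairs in which exactly one of the two uses $\ell$. Lemma~\ref{lem:exchange} now covers loads strictly between $0$ and $N$. At loads $0$ and $N$, the number of vehicles is $0$ and $M$ respectively.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A game without a pNE}\label{sec:cycle}

Let $N=6$ and $M=1$, and let an edge of length $d$ cost $d/(s+1)$. The day has two halves, each of which leads from the hub back to the hub in three periods. In each half the players move as follows.
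\begin{itemize}
\item Players $3$ and $4$ follow $h,u,u',h$. Players $5$ and $6$ follow $h,v,v',h$.
\item An \emph{escort} goes to $u$ or to $v$, and then returns to $h$ through a node of her own.
\item A \emph{rider} follows $h,z,u',h$ or $h,z,z',h$.
\end{itemize}
The edge $(u',h)$ has length $12$, the edge $(z',h)$ has length $6$, and all others have length $0$.

Under the linear path allocation, the vehicle leaves with the escorted pair and then stays with that pair. A rider who goes through $u'$ therefore pays $3$ if the escort went to $u$, and $12$ otherwise. A rider who goes through $z'$ pays $6$.

Player $1$ is the escort in the first half and the rider in the second. She chooses between $X=(u,u')$ and $Y=(v,z')$. Player $2$ has the opposite roles and chooses between $X=(u',v)$ and $Y=(z',u)$. The left half of Table~\ref{tab:cycle} shows their costs. Strict improvements lead around the cycle $XX\to YX\to YY\to XY\to XX$, so there is no pNE.

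Under $\mu^*$, the rider has the vehicle with probability $1/2$ on $(u',h)$ and $1/6$ on $(z',h)$, whatever the escort does. The right half of the table shows that $YY$ is then a pNE.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}\hline
 & $X$ & $Y$\\\hline
$X$ & $12,\ 3$ & $3,\ 6$\\\hline
$Y$ & $6,\ 12$ & $6,\ 6$\\\hline
\end{tabular}
\qquad
\begin{tabular}{|c|c|c|}\hline
 & $X$ & $Y$\\\hline
$X$ & $7.5,\ 7.5$ & $7.5,\ 5.5$\\\hline
$Y$ & $5.5,\ 7.5$ & $5.5,\ 5.5$\\\hline
\end{tabular}
\caption{Costs of players $1$ (rows) and $2$ (columns) under the linear path allocation (left) and under $\mu^*$ (right).}
\label{tab:cycle}
\end{table}

\subsection{The value of advance booking}

Let $N=4$ and $M=2$. The players leave the hub separately, later travel as the pairs $\{1,2\}$ and $\{3,4\}$, and later still as $\{1,3\}$ and $\{2,4\}$. One valid rounding gives the vehicles to $\{1,4\}$ or to $\{2,3\}$ with equal probability. Every pair is then served with certainty, as $\pi^*(2)=1$ requires. On the layered network of H1, Theorem~\ref{thm:online} shows that a stable online map serves a pair with probability at most $5/6$.

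\subsection{The value of coordination}

Let $N=12$ and $M=3$, with sharing costs \eqref{eq:cost} and the map $\mu^*$. By Theorem~\ref{thm:poa}, the worst-case PoA is $13\cdot\frac78\approx11.38$. A mediator who recommends a potential minimizer guarantees the ratio $\Lambda\approx3.33$. No other recommendation policy and no other stable map has a better worst case.

\begin{thebibliography}{99}
\bibitem{IS} T.~Iwase and T.~Shiga. Pure Nash equilibrium and coordination of players in ride sharing games. arXiv:1604.00710, 2016.
\bibitem{Ros} R.~W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory} 2, 1973.
\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games and Economic Behavior} 14, 1996.
\bibitem{IS2} T.~Iwase and T.~Shiga. Coordination of players in ride-sharing games by signaling. arXiv:1604.00706, 2016.
\bibitem{CSZ} S.~C.-K. Chau, S.~Shen and Y.~Zhou. Decentralized ride-sharing and vehicle-pooling based on fair cost-sharing mechanisms. arXiv:2007.08064, 2020.
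\bibitem{FKCA} A.~Fielbaum, R.~Kucharski, O.~Cats and J.~Alonso-Mora. How to split the costs among travellers sharing a ride? Aligning system's optimum with users' equilibrium. arXiv:2105.02669, 2021.
\bibitem{CD} C.~Courcoubetis and A.~Dimakis. Closed non-atomic resource allocation games. arXiv:2007.08318, 2020.
\bibitem{BFL} S.~Banerjee, D.~Freund and T.~Lykouris. Pricing and optimization in shared vehicle systems: an approximation framework. arXiv:1608.06819, 2016.
\bibitem{CRV} H.-L. Chen, T.~Roughgarden and G.~Valiant. Designing network protocols for good equilibria. \emph{SIAM Journal on Computing} 39, 2010.
\bibitem{GMW} R.~Gopalakrishnan, J.~R. Marden and A.~Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Mathematics of Operations Research} 39, 2014.
\bibitem{HK} T.~Harks and M.~Klimm. On the existence of pure Nash equilibria in weighted congestion games. \emph{Mathematics of Operations Research} 37, 2012.
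\bibitem{Gri} G.~Grimmett. Stochastic apportionment. \emph{American Mathematical Monthly} 111, 2004.
\bibitem{GKPS} R.~Gandhi, S.~Khuller, S.~Parthasarathy and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM} 53, 2006.
\bibitem{BCKM} E.~Budish, Y.-K. Che, F.~Kojima and P.~Milgrom. Designing random allocation mechanisms: theory and applications. \emph{American Economic Review} 103, 2013.
\bibitem{ADK} E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler and T.~Roughgarden. The price of stability for network design with fair cost allocation. \emph{SIAM Journal on Computing} 38, 2008.
\end{thebibliography}

\end{document}
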